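\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}

\title{A Linear-Time $(1.37+\eps)$-Approximation for\\ (Weighted) Chromatic Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Chromatic Correlation Clustering} asks for a colored clustering that best agrees with categorical pairwise data. The chromatic cluster LP has led to an $(18/11+\eps)$-approximation for this problem and a $(2+\eps)$-approximation for its weighted version, both in time $n^{\poly(1/\eps)}$.

We improve the ratio and the running time together. For the weighted problem we give a $(1.37+\eps)$-approximation algorithm with expected running time $2^{\poly(1/\eps)}(n+m)$, where $m$ is the number of nonzero color weights. The analysis also shows that the integrality gap of the chromatic cluster LP, which is at least $4/3$, is at most $1.37$.
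\end{abstract}

\section{Introduction}
In \textsc{Correlation Clustering} (CC)~\cite{BBC}, each pair of vertices is labeled ``$+$'' or ``$-$'', and we seek a partition that minimizes the number of separated $+$ pairs plus the number of unseparated $-$ pairs. Cao et al.~\cite{Cao24} introduced the \emph{cluster LP}, rounded it within $1.485$, and proved that its integrality gap is at least $4/3$. The LP was later solved in sublinear time~\cite{Cao25}. Garc\'ia-Soriano and Schohn~\cite{GS} lowered the rounding factor to $1.3865$. Azizeddin and Kipouridis~\cite{AK} lowered it to $4/3$ and went slightly further with a semidefinite program. These last two analyses are computer-assisted.

In \textsc{Chromatic Correlation Clustering} (CCC)~\cite{Bonchi}, the $+$ pairs and the clusters carry colors, and a $+$ pair is satisfied only inside a cluster of its own color. The \textsc{Pivot} algorithm gives a $3$-approximation in linear time~\cite{Klodt}, and the standard LP gave the ratios $4$, $2.5$ and $2.15$~\cite{Anava,Xiu,FLL}. Abbasi, An, Byrka, Lee, and Shin~\cite{Abbasi} used a \emph{chromatic cluster LP} to obtain a $(2+\eps)$-approximation for CCC and for its version with probability weights (WCCC). Lee, Fan, and Lee~\cite{LFL} rounded the same LP within $18/11\approx1.64$ in the unweighted case. Both algorithms solve a Sherali--Adams relaxation and take time $n^{\poly(1/\eps)}$.

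We improve both results in ratio and in running time. Let $m$ be the number of nonzero color weights. For CCC, this is the number of $+$ pairs.

\begin{theorem}\label{thm:main}
For every $\eps>0$, there is a randomized algorithm for WCCC, and hence for CCC, with expected cost at most $(1.37+\eps)\,\opt$ and expected running time $2^{\poly(1/\eps)}(n+m)$.
\end{theorem}

The rounding factor $1.37$ is within $0.037$ of the lower bound on the integrality gap. We do not reach $4/3$, and whether colors increase the gap remains open.

The outline of our rounding is due to Azizeddin and Kipouridis~\cite{AK}: run cluster-based rounding for a limited time, then pivot with a threshold shared by all neighbors of the pivot. We use the triangle analysis of Ailon, Charikar, and Newman~\cite{ACN}, with the edge budgets of~\cite{Cao24} and a variance correction as in~\cite{GS}. Colors add the difficulty that a pair can be joined and still be violated. To handle it, we apply one \emph{sharpening} operation to both the members and the color of a cluster, and we use a variance with a second coordinate that records possibly miscolored members. The analysis then reduces to a few inequalities in one variable, which can be checked by hand.

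To solve the LP, we start from the preclusters of Abbasi et al.~\cite{Abbasi}, but we use neither admissible edges nor a hierarchy. As in the dual separation algorithm of~\cite{GS} for CC, we search for clusters inside small regions by weak regularity. We choose the regions so that each vertex lies in a constant number of them. A constant number of price updates, each taking linear time, then solves the LP.

\section{Problem definitions}
An instance of WCCC has a set $V$ of $n$ vertices and a set $L$ of colors. Each pair $e$, also called an edge, has nonnegative weights $w^\ell(e)$, $\ell\in L\cup\{-\}$, that sum to $1$. We write $w^+=1-w^-$ and extend weights to sets of pairs by summation. A solution is a partition of $V$ with a color for each part. An edge costs $w^+(e)$ if it is separated, and $1-w^\ell(e)$ if it lies in a cluster of color $\ell$. The minimum total cost is $\opt$. CCC is the case of $0/1$ weights, where each edge has a \emph{label} $c_e\in L\cup\{-\}$. The cost of a weighted edge is its expected CCC cost under a label drawn from its weights.

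The input lists the $m$ triples $(e,\ell,w^\ell(e))$ with $\ell\in L$ and $w^\ell(e)>0$. Arithmetic operations and drawing a uniform random number take unit time.

\section{Rounding the chromatic cluster LP}\label{sec:round}
The \emph{chromatic cluster LP} has a variable $z^\ell_S\ge0$ for each colored set $(S,\ell)$, and requires $\sum_{S\ni v,\,\ell}z^\ell_S=1$ for every $v$. With $y^\ell_e=\sum_{S\supseteq e}z^\ell_S$ and $y_e=\sum_\ell y^\ell_e$, its objective is
\[
\obj(z)=\sum_e\Big(w^-(e)\,y_e+\sum_{\ell\in L}w^\ell(e)(1-y^\ell_e)\Big).
\]
The values $x_e=1-y_e$ satisfy the triangle inequality.

\begin{theorem}\label{thm:round}
Given a feasible $z$, the algorithm below returns a solution of expected cost at most $1.37\,\obj(z)$. If $z$ is a list of colored sets of weight $1/T$ each, it runs in time $O(m+nT^2+\sum_S|S|^2)$, where the sum is over the list.
\end{theorem}

\textbf{Algorithm description.}
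Let $\lambda=\ln(25/8)$. In the \emph{first phase}, each colored set gets an independent exponential clock of rate $z^\ell_S$. We go through the sets that ring before time $\lambda$ in order of ringing. The unclustered vertices of each such set form a cluster of its color.

The \emph{second phase} repeats the following steps until all vertices are clustered.
\begin{enumerate}
\item Choose an unclustered pivot $p$ uniformly. Sample $(S,\ell)$ with $p\in S$ with probability $z^\ell_S$. Independently, sample a \emph{level} $h\in[0.5,0.7]$ with distribution function $r(s)=\frac{3(2s-1)}{4(1-s)}$.
\item For every other unclustered vertex $v$, draw a label for $pv$ from its weights. If the label is a color, $v$ joins $p$ when $y_{pv}>h$, or when $y_{pv}>1-h$ and $v\in S$. If the label is ``$-$'', $v$ joins independently with probability $\eta_{pv}$, which is $1/2$ if $y_{pv}\ge1/4$ and $0$ otherwise.
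\item If some color $c$ has $\sum_{S'\ni p}z^c_{S'}>h$, give the cluster the color $\chi=c$. Otherwise let $\chi=\ell$.
\end{enumerate}

\textbf{Budgets.}
Define
\[
M(y)=(25/8)^{2-y},\qquad \Lambda(y)=1.37M(y)-\frac{M(y)-1}{2-y},\qquad \beta(y)=1+0.37M(y)-y\Lambda(y).
\]
For an edge labeled with a color $c$, put $a_e=y^c_e$ and $t_e=y_e-a_e$. Its \emph{budget} is $b_e=\beta(y_e)+\Lambda(y_e)t_e$. An edge labeled ``$-$'' has budget $b_e=y_e\Lambda(y_e)$. The \emph{surplus} of $e$ at pivot $p$ is the expectation of $b_e-\mathrm{cost}(e)$ times the indicator that $e$ meets the cluster of $p$.

\textbf{Sharpening.}
At level $h$, call a number $s$ \emph{high} if $s>h$, \emph{low} if $s\le1-h$, and \emph{medium} otherwise. Let $F$ be an event of probability $s$ determined by $(S,\ell)$. Its \emph{sharpening} $\hat F$ occurs when $s$ is high, or when $s$ is medium and $F$ occurs. Put
\[
q(s)=\min\{1,\max\{0,\,2.5(s-0.3)\}\}.
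\]

\begin{lemma}\label{lem:sharp}
Let $F$, $F'$ and $F\cap F'$ have probabilities $s$, $s'$ and $\sigma$, and let $U=\Pr[\hat F\cup\hat F']$.
\begin{enumerate}
\item[(a)] $\Pr[\hat F]=q(s)$.
\item[(b)] Given $h$, the probability of $\hat F\cap\hat F'$ is $0$ if $s$ or $s'$ is low, $\sigma$ if both are medium, the medium value if one is medium and the other high, and $1$ if both are high. Its mean $J(s,s',\sigma)$ is nondecreasing in $s$ and $s'$.
\item[(c)] $J\le2.5\sigma$ and $J\le\frac{10}3\sigma U$. If $\max(s,s')\ge0.4$, then $J\le2.5\sigma U$.
\item[(d)] $U-J\le2.5(\max(s,s')-\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\ge1/2$ we have $\Pr[\hat F]=s+(1-s)r(s)=q(s)$. Sharpening commutes with complementation almost surely, and $q(1-s)=1-q(s)$. This gives (a). Part (b) is immediate.

For (c), suppose first that $s+s'\le1$. If one value is high, the other is low. So $J=\sigma\pi$ and $U\ge\max(s,s')\pi$, where $\pi$ is the probability that both are medium. Medium values exceed $0.3$, and the claims follow. Now suppose $s+s'>1$, and put $o=1-s-s'+\sigma$. If one value is low, the other is high, so $1-U\le o$. Hence
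\[
J=q(s)-q(1-s')+1-U\le2.5(\sigma-o)+o.
\]
This is at most $2.5\sigma(1-o)\le2.5\sigma U$ if $\sigma\le0.6$. For larger $\sigma$, use $J\le U$.

For (d), let $s\ge s'$. Then $\Pr[\hat F'\setminus\hat F]\le s'-\sigma$, so $U-J\le q(s)-q(s')+2(s'-\sigma)\le2.5(s-\sigma)$.
\end{proof}

Suppose that $e=pv$ is labeled with a color. The event $I_e$ that $v$ joins is the sharpening of $\{v\in S\}$. Let $A_e\subseteq I_e$ be the sharpening of $\{v\in S,\ \ell=c_e\}$. \emph{On $A_e$ we have $\chi=c_e$.} Indeed, if $a_e$ is high, then $c_e$ has mass above $h$ at $p$. If $a_e$ is medium, then $\ell=c_e$ and no other color has mass above $h$. Put $X_e=I_e\setminus A_e$, and
\[
q_e=\Pr[I_e]=q(y_e),\qquad d_e=\Pr[X_e]=q(y_e)-q(a_e)\le2.5t_e .
\]
These numbers do not depend on which endpoint is the pivot. Identifying events with their indicators, define for labeled edges $e,f$ at $p$
\[
\Gamma(e,f)=1.53\Cov(I_e,I_f)-\tfrac23\Cov(I_e,X_f)-\tfrac23\Cov(X_e,I_f)+\tfrac13\Cov(X_e,X_f),
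\]
with $\Gamma(e,f)=0$ if either label is ``$-$''. Since $1.53\cdot\frac13\ge(\frac23)^2$, the sum of $\Gamma(e,f)$ over all ordered pairs from any set of edges at $p$ is nonnegative. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:pair}
Let $e$ contain the pivot. Let $f(c,c')$ be its surplus minus $\Gamma(e,e)/2$ when its cost and budget use label $c$, while step 2 and $\Gamma$ use label $c'$. Then $f(c,c')+f(c',c)\ge0$.
\end{lemma}

\begin{lemma}\label{lem:tri}
Consider a triangle with labeled edges $1,2,3$. Let $\mathrm{sur}_i$ be the surplus of edge $i$ when the opposite vertex is the pivot. Then
\[
R:=\mathrm{sur}_1+\mathrm{sur}_2+\mathrm{sur}_3-\Gamma(2,3)-\Gamma(1,3)-\Gamma(1,2)\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The budget of a weighted edge is its expected budget over its label. Fix an iteration of the second phase. Sum the surpluses of all remaining edges over all pivots, and for each pivot subtract the nonnegative quantity $\frac12\E\sum_{e,f}\Gamma(e,f)$. The terms on two vertices have nonnegative sum by Lemma~\ref{lem:pair}. A term on three vertices uses at most one label of each edge, and these labels are independent. So the terms of each triangle sum to $\E R\ge0$. Thus each iteration costs, in expectation, at most the budgets of the edges it decides. Consequently the second phase costs at most the total budget of the edges that survive the first.

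The sets meeting $e$ have total weight $2-y_e$, so $e$ survives with probability $1/M$, where $M=M(y_e)$. Given that it does not survive, it lies in a cluster of color $\ell$ with probability $y^\ell_e/(2-y_e)$. For a color label and for ``$-$'', respectively, its total charge is therefore
\[
\Big(1-\frac1M\Big)\Big(1-\frac{a_e}{2-y_e}\Big)+\frac{b_e}M=1.37(1-a_e),\qquad
\Big(1-\frac1M\Big)\frac{y_e}{2-y_e}+\frac{b_e}M=1.37y_e .
\]
Averaging over labels and summing over edges gives $1.37\,\obj(z)$.

With equal weights, the first phase scans a random sublist in random order. In the second phase, a vertex with $y_{pv}=0$ never joins. So a pivot only scans its own input triples and the $T$ sets containing it, which gives the time bound.
\end{proof}

\section{Preclustering}\label{sec:pre}
It remains to find a nearly optimal LP solution in linear time. We assume that $\eps$ is small, and we use the following result of Abbasi et al.

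\begin{lemma}[{\cite[Section 5.1 and Appendix B.2]{Abbasi}}]\label{lem:pre}
From any solution, their marking procedure produces a solution, whose parts are called \emph{preclusters}, of cost larger by at most a constant factor. Every non-singleton precluster $K$, of color $\ell$, has the following properties. Each $u\in K$ has $w^\ell(u,K)>\frac{12}{13}(|K|-1)$. In every optimal solution, $K$ lies in a cluster $C$ of color $\ell$ with $|C\setminus K|<|K|/6$.
\end{lemma}

The procedure only computes and compares weighted degrees, so it takes linear time. For the initial solution, we give each edge its heaviest label and run \textsc{Pivot}, an expected $3$-approximation for CCC in linear time~\cite{Klodt}. This relabeling turns a $\rho$-approximation for CCC into a $(2\rho+1)$-approximation for WCCC~\cite[Section 3]{Abbasi}. Hence the cost $c_0$ of the preclustering satisfies $\E c_0=O(\opt)$. We now condition on the preclustering.

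For a precluster $K$, let $D_K=w^+(K,V\setminus K)$. Let $D=\sum_KD_K\le2\min(c_0,m)$. A \emph{singleton} is a vertex that forms a precluster by itself. A colored set $(S,\ell)$ is \emph{legal} if it is a union of preclusters, at most one of them is not a singleton, and that one has color $\ell$. Optimal clusters are legal by Lemma~\ref{lem:pre}. Let $\gain(S,\ell)$ be the sum of $w^\ell(e)-w^-(e)$ over the edges in $S$ that join different preclusters. For a feasible $z$ supported on legal sets,
\begin{equation}\label{eq:gain}
\obj(z)=c_0-\sum_{S,\ell}z^\ell_S\,\gain(S,\ell).
\end{equation}
Deleting a precluster $K$ from a set lowers its gain by at most $D_K$.

A \emph{region} is a triple $(K,Z,\ell)$, where $Z$ is a set of singletons and $K$ is empty or a non-singleton precluster of color $\ell$. It \emph{offers} the empty set and the legal sets $(K\cup Y,\ell)$ with $Y\subseteq Z$. The gain of such a set is a quadratic function of $Y$.

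\begin{lemma}\label{lem:regions}
For some $B=\poly(1/\eps)$, we can construct in expected time $B(n+m)$ at most $Bn$ regions, together with their gain functions, such that:
\begin{enumerate}
\item[(a)] each precluster lies in at most $B$ regions, and $\sum|Z|^2\le BD$;
\item[(b)] there are disjoint sets, offered by distinct regions, whose total gain $g$ satisfies $\E g\ge c_0-\opt-7\eps D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We obtain the sets in (b) by editing an optimal solution, whose total gain is $c_0-\opt$. First, repeatedly delete any singleton $v$ that contributes at most $\eps D_v$ to the gain of its cluster. This loses at most $\eps D$. Discard the clusters that consist of one precluster. Since $w^\ell-w^-\le2w^+-1$, every singleton $v$ of a remaining cluster $C$ of size $s\ge2$ satisfies
\begin{equation}\label{eq:dense}
w^+(v,C)>\tfrac12(s-1+\eps D_v),\qquad s/4\le D_v\le s/\eps .
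\end{equation}

\textbf{Case 1. $C$ contains a non-singleton precluster $K$.}
Let $Z_K$ consist of the singletons $v$ with $w^+(v,K)\ge|K|/3$ and $D_v\le2|K|/\eps$. By \eqref{eq:dense} and Lemma~\ref{lem:pre}, $C\setminus K\subseteq Z_K$. A singleton lies in at most $6/\eps$ of the sets $Z_K$, and $D_K\ge|K||Z_K|/3$. For every $K$ with $|Z_K|\le|K|/\eps$, we create the region $(K,Z_K,\ell)$, where $\ell$ is the color of $K$. It has $|Z_K|^2\le3D_K/\eps$. If $|Z_K|>|K|/\eps$, we discard $C$, whose gain is at most $|K|^2\le3\eps D_K$.

\textbf{Case 2. $C$ consists of singletons.}
Form a graph on the singletons with $D_v\ge1/2$, with a loop at each vertex. Join $u$ and $v$ if $w^+(uv)\ge\eps/8$ and $D_u,D_v$ are within a factor $4/\eps$. The degree of $v$ is at most $10D_v/\eps$. Let $Z_u$ be the set of vertices $v$ that have at least $\eps^2\max(D_u,D_v)/8$ common neighbors with $u$. This relation is symmetric. There are $O(D_u^2/\eps^3)$ walks of length two from $u$. So $Z_u$ can be computed within this time bound, and $|Z_u|=O(D_u/\eps^5)$. For $v\in Z_u$, the numbers $D_u$ and $D_v$ are within a factor $16/\eps^2$.

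We claim that $C\subseteq Z_u$ for every $u\in C$. Let $\omega(u,v)=w^+(uv)$ and $\omega(v,v)=1$. For $u,v\in C$, \eqref{eq:dense} gives
\[
\sum_{x\in C}\omega(u,x)\omega(v,x)\ge\sum_{x\in C}\big(\omega(u,x)+\omega(v,x)-1\big)\ge\eps s/4 .
\]
A vertex of $C$ that is not a common neighbor contributes less than $\eps/8$. So there are at least $\eps s/8\ge\eps^2\max(D_u,D_v)/8$ common neighbors, as claimed.

Sample each $u$ independently with probability $\min\{1,1/(\eps^2D_u)\}$, and compute $Z_u$ for the sampled vertices only. The expected time is $\poly(1/\eps)(n+m)$. A cluster $C$ has no sampled vertex with probability at most $e^{-1/\eps}\le\eps$, and in that case we discard it. Otherwise we assign it to one of its sampled vertices. By symmetry, a vertex lies in $O(\eps^{-9})$ computed sets in expectation. If it lies in more than $1/\eps$ times this bound, we delete it from all sets $Z_u$ and from its cluster. By Markov's inequality this has probability at most $\eps$. These two edits lose at most $2\eps D$ in expectation.

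For each sampled $u$, create a region $(\emptyset,Z_u,\ell)$ for every color $\ell$ of total weight at least $\eps^3D_u^2/4$ inside $Z_u$. There are $\poly(1/\eps)$ such colors. If the color of the cluster $C$ assigned to $u$ is not among them, we discard it. Its gain is then at most $\eps s^2/4\le\eps\sum_{v\in C}D_v$, with $C$ and $s$ as in \eqref{eq:dense}.

The losses add up to at most $7\eps D$, which proves (b). Each vertex lies in $\poly(1/\eps)$ regions, and $|Z_u|^2=\sum_{v\in Z_u}O(D_v/\eps^7)$, which proves (a). The colors and gain functions are found by scanning the triples of each vertex once for each set $Z_K$ or $Z_u$ containing it, and filling in one $|Z|\times|Z|$ table per region.
\end{proof}

\section{Solving the chromatic cluster LP}
We first optimize inside one region. The method follows Frieze and Kannan~\cite{FK}; see also~\cite{GS}.

\begin{lemma}\label{lem:oracle}
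Let $\phi(Y)=\sum_{\{u,v\}\subseteq Y}\gamma_{uv}+\sum_{v\in Y}\gamma_v$ for $Y\subseteq Z$, where $|\gamma_{uv}|\le1$ and the $\gamma_v$ are arbitrary. Then $\phi$ can be maximized up to an additive error $O(\delta)|Z|^2$ in time $2^{\poly(1/\delta)}|Z|^2$.
\end{lemma}
\begin{proof}
Given an $N\times N$ matrix with entries in $[-1,1]$, the algorithm of Fox, Lov\'asz, and Zhao~\cite{FLZ} finds in time $\poly(1/\delta)N^2$ a matrix $\sum_{i\le k}\mu_i\mathbf 1_{S_i}\mathbf 1_{S'_i}^{\top}$ within $\delta N^2$ of it in cut norm, with $k=\poly(1/\delta)$ and $|\mu_i|\le1$. Apply it to $(\gamma_{uv})$, with $N=|Z|$. The $2k$ sets split $Z$ into at most $4^k$ cells.

Let $s=\max\{1,\lfloor\delta N/(k4^k)\rfloor\}$. The \emph{profile} of $Y$ records, for each of the $2k$ sets, the sum of $\lfloor|Y\cap Q|/s\rfloor$ over its cells $Q$. There are $2^{\poly(1/\delta)}$ profiles. A profile determines each $|Y\cap S_i|$ and $|Y\cap S'_i|$ up to $\delta N/k$, and hence the quadratic part of $\phi$ up to $O(\delta)N^2$. After sorting each cell by $\gamma_v$, dynamic programming over the cells finds a set with the largest linear part for each profile. We return the best of these sets.
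\end{proof}

\textbf{Algorithm description.}
Let $T=\lceil B^2/\eps^2\rceil$ and $\theta=\eps/B^2$. Each precluster $K$ has price $\pi_KD_K$, where initially $\pi_K=0$. We run $T$ rounds. In each round, every region selects an offered set that maximizes gain minus total price, up to an error $\eps|Z|^2/B$, using Lemma~\ref{lem:oracle}. If $K$ lies in $n_K$ of the selected sets, we replace $\pi_K$ by the point of $[0,1]$ closest to $\pi_K+\theta(n_K-1)$.

At the end, we list all selected sets, with multiplicity. A precluster that occurs more than $T$ times is deleted from all but $T$ of its sets. One that occurs fewer than $T$ times is added as a set by itself, with its own color, until it occurs $T$ times. Giving each listed set weight $1/T$ yields a feasible solution $z$.

\begin{lemma}\label{lem:lp}
$\obj(z)\le c_0-g+2\eps D$.
\end{lemma}
\begin{proof}
Let superscripts denote rounds, and let $g^i$ be the total gain selected in round $i$. Comparing with the disjoint sets of Lemma~\ref{lem:regions}(b) gives
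\[
g^i-\sum_K\pi^i_KD_K(n^i_K-1)\ge g-\eps D .
\]
For any $\pi\in[0,1]$, we have $(\pi^{i+1}_K-\pi)^2\le(\pi^i_K-\pi)^2+2\theta(\pi^i_K-\pi)(n^i_K-1)+\theta^2B^2$. Telescoping, as in the analysis of online gradient descent~\cite{Zink}, gives
\[
\sum_i(\pi-\pi^i_K)(n^i_K-1)\le\frac1{2\theta}+\frac{\theta B^2T}2\le\eps T .
\]
Take $\pi=1$ if $\sum_in^i_K>T$, and $\pi=0$ otherwise. Then
\[
\sum_ig^i-\sum_KD_K\Big(\sum_in^i_K-T\Big)_+\ge T(g-2\eps D).
\]
The total gain of the final list is at least the left-hand side. Now apply \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:regions} and~\ref{lem:lp} give $\E\obj(z)\le\opt+9\eps\E D=(1+O(\eps))\opt$. Since $\sum|Z|^2\le2Bm$, the rounds take time $2^{\poly(1/\eps)}(n+m)$. By Lemma~\ref{lem:pre}, $\sum_K|K|^2=O(n+m)$, so the listed sets satisfy $\sum_S|S|^2\le\poly(1/\eps)(n+m)$. Apply Theorem~\ref{thm:round} and rescale $\eps$.
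\end{proof}

\appendix
\section{Deferred analysis from Section~\ref{sec:round}}\label{app}
\subsection{Budgets and pairs}
Write $x=1-y$ and $q=q(y)$, and put
\[
G^0=\beta-1.53(1-q),\qquad B^0=\beta-1+0.765q .
\]
Note that $G^0-B^0=0.765q-0.53$.

\begin{lemma}\label{lem:num}
The functions $\beta$ and $\Lambda$ satisfy the following.
\begin{enumerate}
\item[(a)] For $y\le0.7$: $G^0\ge0$, $B^0\ge\max\{0,\ 0.765q^2-1.435q+0.665\}$, $\Lambda\ge3.41$, and $G^0+0.3\Lambda\ge\frac{29}{24}$.
\item[(b)] For $0.5\le y\le0.7$: $G^0\ge2(0.7-y)(\frac{25}6-\Lambda)$.
\item[(c)] For $y\le0.5$: $\Lambda\ge7.88-6.7y$. For $y\le0.25$: $\Lambda\ge6.4$.
\item[(d)] For $y\ge0.7$: $\max\{0,\ x-0.115,\ 0.235-1.7(y-0.7)\}\le\beta\le0.8x$, $\Lambda\ge2.15$, and $\beta+0.3\Lambda\ge\frac13+\frac{35}{12}x$.
\item[(e)] For $y\ge0.3$: $\beta+(y-0.3)\Lambda\ge1.5+0.3x$. For $y\le0.3$: $\beta\ge1.71$.
\item[(f)] For $y\ge0.25$: $y\Lambda\ge\max\{1.53,\ 0.3825+1.6575\min(1,2.5y)\}$.
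\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=1+x$, so that $\beta=x(1.37M-2(M-1)/u)$. We have $\lambda=1.1394\ldots$, $M-1\ge0.68M$ and $1.37x-2x/u\ge-0.06$. Differentiating gives $\Lambda'<0$ and
\begin{align*}
\Lambda''&\ge M\big(0.37\lambda^2+2(\lambda-1)/u^2\big)>0,\\
\beta''&=4(M-1)/u^3+2\lambda M(1.37-2/u^2)+\lambda^2M(1.37x-2x/u)\\
&\ge M(2.72/u^3-4.56/u^2+3.04)\ge1.2M .
\end{align*}
So $\Lambda$ lies above its tangents. Also, $\beta$ exceeds its tangent at $y_0$ by at least $1.8s^2$, where $s=y-y_0$, and by at least $2.6s^2$ if $y,y_0\le0.7$. We use these rounded values:
\[
\begin{array}{c|ccccc}
y_0&0.4&0.5&0.6&0.7&0.8\\\hline
\beta&1.19575&0.76794&0.45594&0.23924&0.10046\\
-\beta'&4.9341&3.6621&2.6121&1.7508&1.0494\\
\Lambda&5.2373&4.5521&3.9465&3.4117&2.9397\\
-\Lambda'&7.2831&6.4380&5.6877&5.0219&4.4311
\end{array}
\]
On the relevant ranges with $y\ge0.3$, they give the following lower bounds. Each has negative discriminant.
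\[
\begin{array}{l|c|l}
\text{function}&y_0&\text{lower bound}\\\hline
G^0&0.5&0.0029+0.163s+2.6s^2\\
B^0&0.7&0.0042+0.162s+2.6s^2\\
G^0+0.3\Lambda-29/24&0.7&0.054+0.568s+2.6s^2\\
G^0-2(0.7-y)(25/6-\Lambda)&0.6&0.029+0.516s+13.9s^2\\
\beta-x+0.115&0.8&0.015-0.049s+1.8s^2\\
\beta-0.235+1.7(y-0.7)&0.7&0.0042-0.051s+1.8s^2\\
\beta+0.3\Lambda-1/3-35x/12&0.8&0.065+0.538s+1.8s^2
\end{array}
\]
For the quadratic bound in (a), use $y_0=0.4,0.5,0.6,0.7$ on the four intervals with endpoints $0.3$, $0.45$, $0.55$, $0.65$, $0.7$. Each resulting lower bound on the difference is concave and exceeds $0.002$ at both ends. For $y<0.3$, use that $\beta$ and $\Lambda$ are decreasing there.

Part (c) follows from the tangents at $0.4$ (for $y\le0.45$) and at $0.5$, and from $\Lambda(0.25)>6.43$. In (d), $\beta\ge0$ because $2/M\ge0.64(1-\lambda x)\ge2-1.37u$. The upper bound on $\beta$ follows from convexity, and $\Lambda(1)=2.15625$. For (e), use $M\ge3.125+3.56x+2.02x^2$. For $x\le0.7$,
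\[
u\big(\beta+(y-0.3)\Lambda-1\big)=(0.259-0.041x)M-0.3\ge u(0.5+0.3x).
\]
Part (f) follows from (c) on $[0.25,0.5]$, and from the tangent at $0.8$ on $[0.5,1]$. By concavity, only $y=0.25,0.4,0.5,1$ need checking.
\end{proof}

We use Lemma~\ref{lem:num} throughout the appendix. It implies that every edge with a color label satisfies
\begin{equation}\label{eq:td}
\Lambda t\ge\tfrac43d .
\end{equation}
For $y\le0.7$, this holds because $\Lambda\ge10/3$. For $y>0.7$, we have $d\le t/(y-0.3)$ and $(y-0.3)\Lambda\ge1.5-0.5x\ge1.35$.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $c$ be a color. The edge is satisfied with probability at least $q-d$, and $\Gamma(e,e)\le1.53q(1-q)+d/3$. By \eqref{eq:td},
\[
f(c,c)\ge b-1+q-d-\Gamma(e,e)/2\ge qG^0+(1-q)B^0\ge0 .
\]
Step 2 treats all colors alike, so $f(c,c')+f(c',c)=f(c,c)+f(c',c')$ for two colors. Next, $f(-,-)=y\Lambda-\eta\ge0$. Finally, the display and Lemma~\ref{lem:num}(f) give
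\[
f(c,-)+f(-,c)\ge b-1+y\Lambda-q-\Gamma(e,e)/2\ge y\Lambda-2q\ge0 .\qedhere
\]
\end{proof}

The rest of the appendix proves Lemma~\ref{lem:tri}. We always take $\{i,j,k\}=\{1,2,3\}$, and the subscript $i$ on $\beta,\Lambda,G^0,B^0$ means evaluation at $y_i$. With the pivot opposite to edge $i$, let $P_i$ and $C_i$ be the probabilities that both ends, and exactly one end, of $i$ join. Let $U_i=P_i+C_i$. Joint events of two edges refer to their common vertex as pivot. Let $\tau^c$ be the weight of the sets of color $c$ that contain the triangle. Then $\tau^c\le y^c_i$ for each $i$.

\subsection{Triangles with a ``$-$'' edge}
A ``$-$'' edge has $b\ge2\eta$. With three such edges, $R\ge\sum_i(\eta_i(\eta_j+\eta_k)-\eta_j\eta_k)\ge0$. If only edges $2$ and $3$ are ``$-$'', then $b_1\ge1-q_1$ gives
\[
R\ge-q_1(\eta_2+\eta_3)+q_1(b_2-\eta_3)+q_1(b_3-\eta_2)\ge0 .
\]

Suppose that only edge $1$ is ``$-$'', and drop the subscript $1$. Let $Q=\Pr[A_2\cap A_3]$. Then
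\begin{align*}
\mathrm{sur}_1-\Gamma(2,3)&\ge bU-2.53P+\tfrac23(P-Q)+1.53q_2q_3-\tfrac23(d_2q_3+d_3q_2),\\
\mathrm{sur}_2&\ge(\beta_2-1+\tfrac43d_2)\big(q_3+\eta(1-q_3)\big)+\eta(q_3-d_3)\mathbf 1[c_2=c_3],
\end{align*}
and symmetrically for $\mathrm{sur}_3$. Apart from the indicator terms, $d_2$ and $d_3$ have total coefficient at least $\frac43\eta$. If $c_2=c_3$, these terms and the indicator terms give at least $\eta(q_2+q_3)\ge2\eta P$. If $c_2\ne c_3$, then $Q=0$ and $d_2+d_3\ge P$, so together with $\frac23P$ they again give at least $2\eta P$. Hence
\[
R\ge bU-(2.53-2\eta)P+B^0_2q_3+B^0_3q_2-\eta\big[(1-\beta_2)(1-q_3)+(1-\beta_3)(1-q_2)\big].
\]
Assume $y_2\ge y_3$. Lemma~\ref{lem:sharp}(c) bounds $P$, with $\sigma\le y$.

\textbf{Case 1. $\eta=0$.} Here $y<0.25$ and $b\ge6.4y$.
\begin{itemize}
\item If $y_2<0.4$, then $B^0_2,B^0_3\ge0.33$, and $R\ge(6.4-1.87\cdot\frac{10}3)yU\ge0$.
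\item If $0.4\le y_2\le0.7$, then $R\ge(6.4-2.53\cdot2.5)yU\ge0$.
\item If $y_2>0.7$, then $U=1$, $P=q_3$ and $y_3<0.55$. The case $q_3=0$ is clear. Otherwise $y\ge y_2+y_3-1=0.4q_3+(y_2-0.7)$ and $B^0_2\ge-1.7(y_2-0.7)$, so $R\ge0$.
\end{itemize}

\textbf{Case 2. $\eta=1/2$.} Let $\omega=\min(1,2.5y)\ge0.625$, and use Lemma~\ref{lem:num}(f).
\begin{itemize}
\item If $q_2\le1/3$, then $\beta_2,\beta_3\ge1$, and $R\ge(b-1.53)U\ge0$.
\item If $q_2>1/3$ and $y_2\le0.7$, the bracket is at most $0.765(q_2+q_3-2q_2q_3)\le0.765(U+P/3)$. So $R\ge(b-0.3825-1.6575\omega)U\ge0$.
\item If $y_2>0.7\ge y_3$, then $U=1$, $P=q_3\le\omega$, and $R\ge b-0.5-1.265\omega\ge0$.
\item If $y_3>0.7$, then $\omega=1$ and $R\ge b-2\ge0$.
\end{itemize}

\subsection{Triangles with one color}
From now on, all three labels are colors. Define
\[
G_i=G^0_i+\Lambda_it_i-\tfrac43d_i,\qquad B_i=B^0_i+\Lambda_it_i-\tfrac23d_i .
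\]
The products of means in the three terms $-\Gamma$ add up to
\[
\sum_i\Big[(0.765q_i-\tfrac23d_i)(q_j+q_k)+\tfrac16d_i(d_j+d_k)\Big].
\]
Since $q_j+q_k=2P_i+C_i$, we obtain $R=R_1+R_2+R_3$, where
\begin{equation}\label{eq:Ri}
\begin{split}
R_i={}&G_iP_i+B_iC_i+\tfrac16d_i(d_j+d_k)+\tfrac23\big(\Pr[A_j\cap X_k]+\Pr[X_j\cap A_k]\big)\\
&+\Pr[X_j\cap X_k]-\Pr[I_j\cap I_k,\ \chi\ne c_i].
\end{split}
\end{equation}

Suppose $c_1=c_2=c_3$. Then the last event is contained in $X_j\cap X_k$, so \eqref{eq:td} gives $R_i\ge G^0_iP_i+B^0_iC_i$. Let $y_1\ge y_2\ge y_3$. If $y_1\le0.7$, all coefficients are nonnegative. Otherwise $q_1=1$, so $P_2=1-C_2=q_3$ and $P_3=1-C_3=q_2$.

If $y_2\le0.7$, put $s=q_2+q_3$. We have $U_1\ge s/2$, and $C_1\le2.5x_1$ by Lemma~\ref{lem:sharp}(d). Lemma~\ref{lem:num}(a),(d) give
\[
R\ge\beta_1s/2-0.5875x_1+0.765s^2-1.965s+1.33\ge0.068+0.62\beta_1-0.5875x_1\ge0 .
\]

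If $y_2>0.7$, then $R\ge\beta_1+\beta_2-0.47(1-q_3)$, which is nonnegative if $q_3=1$. Otherwise $x_3\le x_1+x_2<0.6$, and $\beta_1+\beta_2\ge x_3-0.23\ge1.175(x_3-0.3)=0.47(1-q_3)$.

\subsection{Triangles with several colors}
Let $H_i=G_i+d_i/6$ and $\omega_i=\min(1,\frac{10}3t_i)$. Let
\[
N_{jk}=\Pr[A_j\cap I_k]=J(a_j,y_k,\tau^{c_j}).
\]
Call an edge \emph{fixed} if $a>0.7$. For a fixed edge, $A$ is certain, $H=G\ge0$ and $B\ge-0.235$. An adjacent edge of another color has $a<0.3$, so its event $A$ is empty.

\begin{lemma}\label{lem:coef}
If $y\le0.7$, then $H,B\ge\omega/3$. If $y>0.7\ge a$, then $H\ge\omega/3+0.235(1-\omega)$ and $B\ge H-0.235$. If $a\le0.3$, then $B\ge\frac13+0.235$.
\end{lemma}
\begin{proof}
For $y\le0.7$, we have $B\ge\frac53t$ and $H\ge G^0+(\Lambda-\frac{35}{12})t$. The latter bound is linear and increasing in $t$, and it suffices at $t=0$ and $t=0.3$ by Lemma~\ref{lem:num}(a).

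For $y>0.7$, the claim on $H=\beta+\Lambda t-\frac76d$ is piecewise linear in $t\ge y-0.7$, and $H$ increases for $t\ge y-0.3$. The claim holds at the breakpoints $y-0.7$, $0.3$ and $y-0.3$ by Lemma~\ref{lem:num}(d),(e). Also $B=H-0.235+d/2$.

If $a\le0.3$, then $d=q$ and $B\ge b-1+0.09q$. Here $b\ge1.59$ if $y\le0.7$, and $b\ge1.5$ and $q=1$ otherwise.
\end{proof}

Suppose $c_j\ne c_k$. Then $A_j\cap A_k=\emptyset$, so $d_j+d_k\ge P_i$. Let
\[
W_i=N_{jk}\mathbf 1[c_j\ne c_i]+N_{kj}\mathbf 1[c_k\ne c_i],\qquad T_i=H_iP_i+B_iC_i-W_i/3 .
\]
Equation~\eqref{eq:Ri} gives
\begin{equation}\label{eq:Ti}
R_i\ge T_i+\tfrac23N_{jk}\mathbf 1[c_j=c_i]+\tfrac23N_{kj}\mathbf 1[c_k=c_i].
\end{equation}
Since $\sum_{c\ne c_i}\tau^c\le t_i$, Lemma~\ref{lem:sharp}(c) gives $W_i\le\min(P_i,\omega_iU_i)$. Lemma~\ref{lem:coef} now yields
\begin{equation}\label{eq:Tb}
T_i\ge0\ \text{ if $i$ is not fixed},\qquad T_i\ge0.235C_i\ \text{ if }a_i\le0.3 .
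\end{equation}
(For $y_i>0.7$, the first bound uses $T_i\ge(H_i-0.235)U_i-(\frac13-0.235)W_i$.) If $i$ is fixed, then $W_i=0$ and $T_i\ge-0.235C_i$.

If the three colors are distinct and no edge is fixed, then \eqref{eq:Ti} and \eqref{eq:Tb} give $R\ge0$. Up to renumbering, three cases remain.

\textbf{Case 1. Edge $1$ is fixed and $c_1\notin\{c_2,c_3\}$.}
As $A_2$ and $A_3$ are empty, \eqref{eq:Ri} gives $R_1\ge-0.235C_1$. Also $C_1\le(1-q_2)+(1-q_3)=C_3+C_2$. So $R\ge0$ by \eqref{eq:Tb}.

\textbf{Case 2. $c_1\ne c_2=c_3$ and edge $2$ is fixed.}
Here $d_1=q_1$, $U_1=1$, $N_{21}=q_1$, and $P_1=q_3=N_{23}\le2.5t_1$. Since $G_1\ge B_1-0.53$, \eqref{eq:Ri} gives $R_1\ge B_1-1.53q_3+\frac23d_3$. Using $N_{31}+d_3\ge P_2$ and $C_2=q_1+q_3-2P_2$, we get
\[
R-T_3\ge b_1-1+0.53q_1-1.765q_3+1.13P_2 .
\]
If $y_1>0.7$, then $P_2=q_3$ and $b_1\ge1.5$, so the right-hand side is at least $0.39$. Otherwise Lemma~\ref{lem:num}(a),(e) give $b_1\ge1.71-0.12q_1+3.41(t_1-0.4q_1)$, where $t_1\ge0.4\max(q_1,q_3)$. Hence
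\[
R-T_3\ge0.71+0.41q_1-1.765q_3+1.36(q_3-q_1)_++1.13(q_1+q_3-1)_+ .
\]
The last two terms are at least $1.0875(q_3-q_1)+0.6775(q_1+q_3-1)$, so $R-T_3\ge0.0325$. This suffices unless edge $3$ is fixed. In that case $q_3=1$, the bound is at least $0.305$, and $T_3\ge-0.235$.

\textbf{Case 3. $c_1\ne c_2=c_3$ and no edge is fixed.}
Drop the subscript $1$. Let $\sigma=\tau^{c_2}\le t$ and $Q=\Pr[A_2\cap A_3]=J(a_2,a_3,\sigma)$. Below, $(j,k)$ ranges over $(2,3)$ and $(3,2)$. Since $d_j\ge P-N_{jk}$, equations \eqref{eq:Ri}--\eqref{eq:Tb} give
\[
R\ge FP+BC-\Delta,\qquad F=G+\frac d3,\qquad \Delta=\frac Q3+\sum_{(j,k)}\Big[\Big(\frac13+\frac d6\Big)N_{jk}-\frac23N_{j1}\Big].
\]
It suffices to show that $\Delta\le\min(F,B)U$. As $Q\le N_{jk}$,
\begin{equation}\label{eq:diff}
\Delta\le\frac23\sum_{(j,k)}(N_{jk}-N_{j1}).
\end{equation}
If $y>0.7$, then $N_{j1}=\Pr[A_j]$, so $\Delta\le0$, while $F,B\ge0$ by Lemma~\ref{lem:coef}. Assume now that $y\le0.7$. Then $F\ge G^0+(\Lambda-2.5)t$ and $B\ge(\Lambda-\frac53)t$. Write
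\[
\Delta=\Delta_2+\Delta_3+\frac{Q-N_{21}-N_{31}}3,\qquad \Delta_j=\frac{(1+d/2)N_{jk}-N_{j1}}3 .
\]

\emph{Case 3a: $0.5\le y\le0.7$.}
Now $y$ is almost surely not low. We compare probabilities level by level, using Lemma~\ref{lem:sharp}(b). First, $Q\le N_{21}+N_{31}$. This is clear when $a_2,a_3$ are both medium or both high. When $a_j$ is high and $a_k$ is medium, it follows from $a_k\le1-a_j+\sigma\le y+\sigma$. Second, $N_{j1}\ge\rho N_{jk}$ for $\rho=\min(0.5,1.25\sigma)$, because medium values are at most $0.7$.

If $y_k\le y$, then $\Delta_j\le dU/6\le\frac56tU$. Otherwise $N_{jk}\le2\rho U$ by Lemma~\ref{lem:sharp}(c). As $\rho$ and $d/2$ are at most $1.25t$, we again get $\Delta_j\le\frac23\rho(1+d/2-\rho)U\le\frac56tU$. Thus $\Delta\le\frac53tU\le BU$.

The difference $N_{jk}-N_{j1}$ is positive only at levels with $y\le h<\max(a_j,y_k)$, and there it is at most $1-y$. Whenever $h<\max(a_j,y_k)$, an end of edge $1$ joins. So these levels have probability at most $(1-r(y))U$. As $(1-y)(1-r(y))=2.5(0.7-y)$, \eqref{eq:diff} gives $\Delta\le\frac{10}3(0.7-y)U$. By Lemma~\ref{lem:num}(a),(b), we conclude that $\Delta\le\frac53\min\{t,\,2(0.7-y)\}U\le FU$.

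\emph{Case 3b: $y<0.5$.}
Let $\nu$ and $\nu_j$ be the probabilities that $y$ and $a_j$ are not low. Then $d\le q\le\nu/2$, and $1-\nu\le5(0.5-y)$ by convexity of $r$. Also $N_{j1}\ge\sigma\min(\nu,\nu_j)\ge\sigma\nu\nu_j$.

If $y\ge a_k$ for some $k$, then $N_{j1}\ge Q$. Otherwise $N_{21},N_{31}\ge\nu\sigma\ge0.4\nu Q$. In both cases, $Q-N_{21}-N_{31}\le(1-0.8\nu)\frac{10}3tU$.

If $\max(a_j,y_k)<0.4$, then $N_{jk}\le\sigma\nu_j$. So $N_{j1}\ge\nu N_{jk}$, and $\Delta_j\le\frac{10}9(1-0.75\nu)tU$. Otherwise $N_{jk}\le\min(\nu_j,2.5\sigma U)$. Using $\sigma\le t<0.5$ and $d/2-\nu t\le d(0.5-0.4\nu)\le5/64$, we get
\[
\Delta_j\le\tfrac56\sigma(1+d/2-\nu\sigma)U\le\tfrac56t(1+d/2-\nu t)U\le0.9tU .
\]
In both cases, $\Delta_j\le(0.9+0.22(1-\nu))tU$. Altogether, by Lemma~\ref{lem:num}(c),
\[
\Delta\le\big(2.03+1.33(1-\nu)\big)tU\le(5.38-6.7y)tU\le(\Lambda-2.5)tU\le\min(F,B)U .
\]
This completes the proof of Lemma~\ref{lem:tri}.\qed

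\end{document}
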